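# Telescoping Proof for the Regret Bound of Condensed Filter Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

The condensed filter tree of Li and Lin (2014) is an algorithm for cost-sensitive multi-label classification. Its design rests on one theorem: the regret of a tree classifier is at most the total weighted binary regret of the nodes at which it turns away from the path to the ideal prediction. The published proof is an induction over subtrees, each with its own optimal leaf, ideal path and regret. In this paper, we prove the full theorem by adding up $K$ copies of a one-line inequality, where $K$ is the number of labels. The argument needs none of the subtree quantities and relies on no outside result. The cancellation behind it is the one familiar from the performance difference lemma of reinforcement learning. The same argument gives the exact gap in the bound and allows any label vector to replace the ideal one.

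## 1. Introduction

In multi-label classification, a prediction consists of $K$ binary decisions about one instance. Criteria such as the F1 score and the Rank loss judge these decisions jointly, so the price of one wrong decision depends on the others. Cost-sensitive multi-label classification (CSMLC) covers such criteria by allowing an arbitrary cost for each pair of true and predicted label vectors.

Li and Lin (2014) approach CSMLC by placing the $2^K$ label vectors at the leaves of a Filter Tree (Beygelzimer et al., 2009). The tree is too large to be trained at every node. Their main theorem shows that, for each instance, the regret is controlled by the $K$ nodes on a single path. This result motivates their condensed filter tree (CFT) algorithm, which trains on a few paths per example. Although the theorem concerns one path, its proof establishes a bound for every subtree.

In this paper, we give a proof that stays on the path. To each node we attach the expected cost of the leaf that the classifiers reach from it. At the root, this is the cost of the actual prediction. At the end of the ideal path, it is the optimal cost. The regret is therefore the sum of the $K$ successive differences, and each difference is at most the matching term of the bound.

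Telescoping a cost-to-go in this way is a standard idea in reinforcement learning (Kakade & Langford, 2002; Bagnell et al., 2003), and we do not claim it as new. Our contribution is to replace the subtree analysis of Filter Tree with it.

## 2. Problem Setup

Let $\mathcal P$ be a distribution of pairs $(\mathbf x,\mathbf y)\in\mathbb R^d\times\{0,1\}^K$. Let $C\colon\{0,1\}^K\times\{0,1\}^K\to\mathbb R$ be any function, where $C(\mathbf y,\mathbf z)$ is charged for predicting $\mathbf z$ when the truth is $\mathbf y$. We write $[\![\cdot]\!]$ for the indicator of a condition.

Throughout the paper $\mathbf x$ is fixed, and $E$ is the expectation over $\mathbf y\sim\mathcal P_{|\mathbf x}$. Put $\bar C(\mathbf z)=E\,C(\mathbf y,\mathbf z)$, and let the *ideal prediction* $\mathbf y^*$ be any minimizer of $\bar C$. The regret of a multi-label classifier $h$ on $\mathbf x$ is

$$rg(h,\mathcal P)=\bar C(h(\mathbf x))-\bar C(\mathbf y^*).$$

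Two families of earlier arguments bear on this quantity. The first uses induction over subtrees. Beygelzimer et al. (2009, proof of Theorem 2) bound the regret of Filter Tree by the total weighted regret of all its nodes. They also note that a node's weighted regret is a difference of expected costs, a fact that we derive again below. Beygelzimer and Langford (2009) use the same induction for Offset Tree. Li and Lin (2014) strengthen the induction hypothesis to obtain the path bound. Theirs is the only earlier proof of that bound known to us.

The second family uses telescoping sums. The performance difference lemma (Kakade & Langford, 2002) writes the gap between two policies as a sum of one-step gaps. It underlies policy search by dynamic programming (Bagnell et al., 2003), which, like Filter Tree, trains the last decision first. It also underlies analyses of imitation learning and structured prediction (Ross & Bagnell, 2014; Chang et al., 2015). For a different purpose, calibration, Futami et al. (2026, Proposition B.3) telescope mean utilities of subtrees along a path of a label tree.

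The closest results are collected below.

| Work | Result | Argument |
|---|---|---|
| Beygelzimer et al. (2009) | bound by all nodes | induction over subtrees |
| Li & Lin (2014) | bound by the ideal path | induction over subtrees |
| Kakade & Langford (2002) | gap between two policies | telescoping in a Markov decision process |
| This paper | bound by the ideal path | telescoping $K+1$ numbers |

## 3. Tree Model and Its Training Examples

We recall the model of Li and Lin (2014). This section contains only definitions.

**Nodes and Paths.** Under *proper ordering*, the nodes on layer $k$ are the strings $\mathbf t\in\{0,1\}^{k-1}$. The root $r$ is the empty string, and the leaves are the label vectors. For $k\le K$, the child $\mathbf t_i$ is obtained by appending the bit $i$ to $\mathbf t$. For a leaf $\mathbf z$, the path $\langle r,\mathbf z\rangle$ lists its $K$ proper prefixes. We leave out $\mathbf z$ itself, since no decision is made there. The *ideal path* is $\langle r,\mathbf y^*\rangle$.

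**Prediction.** Under the *$K$-classifier trick*, one binary classifier $h_k$ serves all of layer $k$. It sends $\mathbf x$ from $\mathbf t$ to $\mathbf t_a$, where $a=h_k(\mathbf x,\mathbf t)$. Let $\hat{\mathbf t}$ be the leaf reached by following the classifiers from $\mathbf t$, and $\hat{\mathbf t}_i$ the leaf reached from $\mathbf t_i$. Thus $\hat{\mathbf t}=\hat{\mathbf t}_a$ at an internal node and $\hat{\mathbf t}=\mathbf t$ at a leaf. The chained classifier predicts $h(\mathbf x)=\hat r$.

**Weighted Examples.** For a node $\mathbf t$ on layer $k\le K$, the procedure $\mathsf{FT}_{\mathbf t}(\mathcal P,h_{k+1},\dots,h_K)$ draws $\mathbf y\sim\mathcal P_{|\mathbf x}$ and outputs $(\mathbf x,b,w)$, where

$$b=\arg\min_{i\in\{0,1\}}C(\mathbf y,\hat{\mathbf t}_i),\qquad w=\big|C(\mathbf y,\hat{\mathbf t}_0)-C(\mathbf y,\hat{\mathbf t}_1)\big|.$$

Ties are broken arbitrarily. Decision $i$ has weighted loss $L_{\mathbf t}(i)=E\big[w\,[\![i\ne b]\!]\big]$. The weighted binary regret of the node, abbreviated $rg(\mathbf t)$, is

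$$rg\big(h_k(\mathbf x,\mathbf t),\mathsf{FT}_{\mathbf t}(\mathcal P,h_{k+1},\dots,h_K)\big)=L_{\mathbf t}\big(h_k(\mathbf x,\mathbf t)\big)-\min_{i\in\{0,1\}}L_{\mathbf t}(i).$$

## 4. Regret of Tree Model

**Path Bound.** The following is Theorem 1 of Li and Lin (2014), restated as Theorem 2 in their appendix. Appendix B explains two points of their notation.

**Theorem 1.** *Let $h$ be obtained by chaining arbitrary binary classifiers $h_1,\dots,h_K$ as in Section 3. For every $C$, $\mathcal P$ and $\mathbf x$,*

$$rg(h,\mathcal P)\le\sum_{\mathbf t\in\langle r,\mathbf y^*\rangle}[\![h_k(\mathbf x,\mathbf t)\ne\mathbf y^*[k]]\!]\;rg\big(h_k(\mathbf x,\mathbf t),\mathsf{FT}_{\mathbf t}(\mathcal P,h_{k+1},\dots,h_K)\big),$$

*where $k$ is the layer of $\mathbf t$.*

*Proof.* Take $\mathbf t\in\langle r,\mathbf y^*\rangle$ on layer $k$, and put $a=h_k(\mathbf x,\mathbf t)$ and $j=\mathbf y^*[k]$. By the definitions of $b$ and $w$, we have $w\,[\![i\ne b]\!]=C(\mathbf y,\hat{\mathbf t}_i)-C(\mathbf y,\hat{\mathbf t}_b)$ for $i\in\{0,1\}$. Subtract this identity at $i=j$ from the one at $i=a$, and take expectations. Since $\hat{\mathbf t}_a=\hat{\mathbf t}$,

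$$\bar C(\hat{\mathbf t})-\bar C(\hat{\mathbf t}_j)\;=\;L_{\mathbf t}(a)-L_{\mathbf t}(j)\;\le\;[\![a\ne j]\!]\,rg(\mathbf t).\tag{1}$$

The inequality holds because the middle expression is at most $rg(\mathbf t)$ and vanishes when $a=j$. Now sum (1) over the ideal path. As $\mathbf t_j$ is the next node toward $\mathbf y^*$, the left sides telescope to $\bar C(\hat r)-\bar C(\mathbf y^*)=rg(h,\mathcal P)$. □

**Exact Gap.** The optimality of $\mathbf y^*$ enters only in the last equality, and (1) contains the only inequality. Hence the proof gives somewhat more than the theorem.

**Corollary 2.** *Let $\mathbf z$ be any label vector. For $\mathbf t\in\langle r,\mathbf z\rangle$ on layer $k$, put $\Delta_{\mathbf t}=L_{\mathbf t}(h_k(\mathbf x,\mathbf t))-L_{\mathbf t}(\mathbf z[k])$. Then*

$$\bar C(h(\mathbf x))-\bar C(\mathbf z)=\sum_{\mathbf t\in\langle r,\mathbf z\rangle}\Delta_{\mathbf t}
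\qquad\text{and}\qquad
[\![h_k(\mathbf x,\mathbf t)\ne\mathbf z[k]]\!]\,rg(\mathbf t)=\max(\Delta_{\mathbf t},0).$$

The verification is in Appendix A. With $\mathbf z=\mathbf y^*$, the corollary identifies Theorem 1 with the inequality

$$\sum_{\mathbf t}\Delta_{\mathbf t}\le\sum_{\mathbf t}\max(\Delta_{\mathbf t},0).$$

The gap is thus $\sum_{\mathbf t}\max(-\Delta_{\mathbf t},0)$. It is positive exactly when some node turns off the ideal path and, given the classifiers below it, strictly lowers the expected cost by doing so.

## 5. Comparison

### 5.1. Comparison with Subtree Induction

The proof of Li and Lin (2014) introduces three objects for every subtree: an optimal leaf $\mathbf t^*$, a path $\langle\mathbf t,\mathbf t^*\rangle$, and a regret $\bar C(\hat{\mathbf t})-\bar C(\mathbf t^*)$. It formulates the bound for all subtrees, checks a base case, and assumes the bound for both children of a node. It then carries out two chains of estimates, according to which child contains $\mathbf t^*$. The expression of $rg(\mathbf t)$ through expected costs is stated there without derivation.

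The difference on the left of (1) occurs inside their second chain, and Section 4 shows that it is all one needs. Along the ideal path every subtree has the same optimal cost $\bar C(\mathbf y^*)$, which cancels from each step. Off the path, the optimal costs play no role. The three subtree objects, the generalized statement and the base case can therefore be dropped. All that remains of the two chains is the remark that $L_{\mathbf t}(a)-L_{\mathbf t}(j)=0$ when $a=j$. The shorter proof also includes the passage from weighted examples to expected costs.

Since node regrets are nonnegative, Theorem 1 implies the bound by all nodes. Our proof uses neither equal leaf depths nor the sharing of classifiers, so it also replaces the induction in the proof of Theorem 2 of Beygelzimer et al. (2009).

### 5.2. Comparison with the Performance Difference Lemma

For deterministic policies $\pi,\pi'$ in a Markov decision process of horizon $K$, the performance difference lemma reads

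$$J(\pi)-J(\pi')=\sum_{k=1}^K E_{s\sim d_k^{\pi'}}\big[Q_k^\pi(s,\pi(s))-Q_k^\pi(s,\pi'(s))\big].$$

Here $J$ is the expected total cost and $d_k^{\pi'}$ is the state distribution of $\pi'$ at step $k$. The quantity $Q_k^\pi(s,i)$ is the expected remaining cost of taking action $i$ in state $s$ and then following $\pi$.

One could derive Theorem 1 from this lemma by viewing the tree as a decision process, with $\pi$ given by the classifiers and $\pi'$ spelling out $\mathbf y^*$. Our telescoping step is exactly that special case. Such a derivation would need the translation and a proof of the lemma, and it would still need (1) to reach the weighted binary regrets. On one fixed path the cancellation takes a single sentence, so policies and state distributions can be omitted.

## 6. Conclusion

We proved the regret bound behind CFT, for arbitrary costs, distributions and classifiers, by summing one inequality along the ideal path. The multi-label regret equals the sum of the signed excess losses of the $K$ binary decisions on that path. The bound of Li and Lin is what remains after the negative terms are discarded.

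## A. Proof of Corollary 2

The equality in (1) was derived without using any property of $\mathbf y^*$. It therefore holds for $\mathbf t\in\langle r,\mathbf z\rangle$ with $a=h_k(\mathbf x,\mathbf t)$ and $j=\mathbf z[k]$. Summing it over this path gives the first claim.

For the second claim, both sides are zero if $a=j$. Otherwise $\{a,j\}=\{0,1\}$, and

$$rg(\mathbf t)=L_{\mathbf t}(a)-\min\big(L_{\mathbf t}(a),L_{\mathbf t}(j)\big)=\max(\Delta_{\mathbf t},0).\qquad\square$$

## B. Notation of the Original Statement

Li and Lin print $\mathbf y[k]$ inside the indicator. Their proof takes this bit to be the direction of the optimal leaf, which is $\mathbf y^*[k]$ on the ideal path, and we have written it that way.

It cannot be read as a bit of the random vector $\mathbf y$. To see this, take $K=1$, the $0/1$ cost, $\Pr(\mathbf y=1\mid\mathbf x)=3/4$ and $h(\mathbf x)=0$. Both $rg(h,\mathcal P)$ and $rg(r)$ equal $1/2$. Under that reading, the right side would be $0$ when $\mathbf y=0$ and would have mean $3/8$.

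Their displayed definition of regret also lists the prediction as the first argument of $C$. We put the true vector first throughout, as their problem setup, algorithm and proof do.

## References

Bagnell, J. A., Kakade, S., Ng, A. Y., and Schneider, J. Policy search by dynamic programming. In *Advances in Neural Information Processing Systems 16*, 2003.

Beygelzimer, A. and Langford, J. The offset tree for learning with partial labels. In *Proceedings of the 15th ACM SIGKDD International Conference on Knowledge Discovery and Data Mining*, 2009. arXiv:0812.4044.

Beygelzimer, A., Langford, J., and Ravikumar, P. Error-correcting tournaments, 2009. arXiv:0902.3176.

Chang, K.-W., Krishnamurthy, A., Agarwal, A., Daumé III, H., and Langford, J. Learning to search better than your teacher. In *Proceedings of the 32nd International Conference on Machine Learning*, 2015. arXiv:1502.02206.

Futami, F., Huang, J., and Takeuchi, I. Hierarchical utility calibration for structured multiclass decisions, 2026. arXiv:2609.36532.

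Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. In *Proceedings of the 19th International Conference on Machine Learning*, 2002.

Li, C.-L. and Lin, H.-T. Condensed filter tree for cost-sensitive multi-label classification. In *Proceedings of the 31st International Conference on Machine Learning*, 2014.

Ross, S. and Bagnell, J. A. Reinforcement and imitation learning via interactive no-regret learning, 2014. arXiv:1406.5979.
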